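# Surplus states and the limit of metastability in optimal signal compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** I determine how many superfluous states a locally optimal threshold encoder can keep when a continuous signal is compressed to predict a binary output, in the limit of a small price per unit entropy. For positive, locally absolutely continuous priors whose tails decay steadily and at least exponentially, every local optimum with a state count comparable to the optimal count $M$ obeys a cubic equation of state. As a result, no local optimum has more than $(\sqrt3+o(1))M$ states, and the constant $\sqrt3$ cannot be improved. For a logistic response to shot noise, with at least two Laplace-distributed kicks per relaxation time, the largest surplus is governed by the mean energy $\varepsilon k_{\rm B}T$ of one kick. It is bounded for $\varepsilon<1$, grows as $M^{2-2/\varepsilon}$ up to an explicit logarithmic factor for $1<\varepsilon<2$, and is proportional to $M$ for $\varepsilon>2$. For Gaussian input it is $O(\ln M)$ at every fixed bias and sensitivity.

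---

How many unnecessary states can an encoder be left with if it adapts only by shifting its thresholds? The question arises in the deterministic form of the Information Bottleneck [1,2], where a signal is binned into a variable $Z$ that should have low entropy and yet predict an output $Y$. For binary $Y$, the Pareto front of this trade-off is spanned by threshold encoders [3]. Berx [4] computed the front for a two-state system driven by Gaussian or shot noise, found first-order transitions in the number of bins, and predicted hysteresis in the gain and loss of states. The extent of this hysteresis was left open. The same issue affects Lloyd-type design algorithms with an entropy penalty [5], which search only locally.

High-rate quantisation theory describes *global* optima. It gives the cube-root law at a fixed number of bins [4,6,7] and uniform spacing at fixed entropy [8,9], and it has been extended to joint penalties on entropy and bin number [10]. The global optimum is also known exactly for a uniform source [11], and the tails of the source decide whether it has finitely many bins [12]. *Local* optima are understood when there is no entropy penalty and the prior is log-concave, because the local optimum is then unique for squared error [13]. I know of no high-rate description of the local optima with an entropy penalty.

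In this work I give such a description. It shows that entropy pressure does not remove every superfluous state, and it quantifies how many can remain.

I use the model of Ref. [4]. A standardised input $U$ with density $P_U$ sets the free-energy difference $z=\kappa+\lambda U$, in units of $k_{\rm B}T$, with bias $\kappa$ and sensitivity $\lambda>0$. The output has $P(Y=1|U)=W=1/(1+e^{-z})$. An encoder divides the input axis into $M$ intervals of positive probability and has cost

$$
L=I(U,Y)-I(Z,Y)+\alpha H(Z),\tag{1}
$$

where $\alpha>0$ is the price of entropy and information is measured in nats. I call an encoder *metastable* if it is a local minimum of $L$ in its thresholds, global minima included. Let $M_{\rm opt}$ be the number of states of any global minimum, and $M_{\max}$ the largest number of states of a metastable encoder.

A metastable encoder is also stable against the birth of small states. New bins of total probability $\zeta$ recover only $O(\zeta)$ information, while they add at least $\zeta\ln(1/\zeta)-O(\zeta)$ entropy. Gaining a state therefore always involves a barrier. The question is how long a state can resist being lost.

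It is convenient to measure the input by its Fisher length $\theta=2\arcsin\sqrt W\in(0,\pi)$. The density of $\theta$ is

$$
p(\theta)=P_U(u)/\sqrt{\mathcal I_F(u)},\qquad \mathcal I_F=\lambda^2W(1-W).
$$

Set $h=\sqrt{12\alpha}$ and $p_{\min}=\inf p$. A bin of Fisher length $sh$ is said to have *reduced width* $s$. I use two conditions on the density $g$ of $z$.

**(A1)** $g$ is positive and locally absolutely continuous. For some $C$, $g(z')\le Ce^{-|z'-z|/C}g(z)$ whenever $z'\ge z\ge0$ or $z'\le z\le0$.

**(A2)** $\ln g$ is uniformly continuous, and $p\to\infty$ at both ends of $(0,\pi)$.

Up to terms that do not depend on the partition, a narrow bin costs about $\alpha hp\,(s^3/2-s\ln s)$. This function is convex only for $s\ge1/\sqrt3$. The bins thus resemble a chain of springs that collapse under excessive compression, a situation familiar from mechanics [14]. Equilibrium of the chain suggests the equation of state

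$$
p(\theta)\,(s^3-s)=\gamma,\qquad s\ge1/\sqrt3.\tag{2}
$$

It has a unique solution $s_\gamma(\theta)$ on the whole interval precisely when $\gamma\ge\gamma_*=-2p_{\min}/(3\sqrt3)$. The function $m(\gamma)=\pi^{-1}\int_0^\pi d\theta/s_\gamma$ is continuous and strictly decreasing, with $m(0)=1$. Solving the cubic gives its largest value,

$$
R=m(\gamma_*)=\frac{\sqrt3}{2\pi}\int_0^\pi\sec\!\Big(\frac\pi6+\frac13\arcsin\frac{p_{\min}}{p(\theta)}\Big)d\theta\;\in[1,\sqrt3].\tag{3}
$$

**Theorem 1.** *Assume (A1) and let $\alpha\to0$.*

*(a) $M_{\rm opt}\sim\pi/h$. If a sequence of metastable encoders has $M/M_{\rm opt}\to m>0$, then $m=m(\gamma)$ for a unique $\gamma\ge\gamma_*$, and its reduced widths converge to $s_\gamma$ uniformly on compact subsets of $(0,\pi)$. In particular, $\limsup M_{\max}/M_{\rm opt}\le R\le\sqrt3$.*

*(b) Every $\gamma\ge0$ is realised by a family of metastable encoders. Under (A2), so is every $\gamma>\gamma_*$. Hence $M_{\max}/M_{\rm opt}\to R$ if either $p_{\min}=0$ or (A2) holds.*

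All proofs are in the Supplemental Material. For $\gamma\ge0$, Eq. (2) is formally the optimality condition of the joint-penalty problem of Ref. [10]. It gives uniform Fisher spacing at $\gamma=0$ and the cube-root density $(P_U\mathcal I_F)^{1/3}$ as $\gamma\to\infty$. The branch $\gamma<0$ cannot be reached by penalising states. It consists of overpopulated encoders, whose bins are narrowest where $p$ is smallest, and it ends when those bins reach $s=1/\sqrt3$.

The constant $\sqrt3$ is sharp. Take $p$ constant on $[x,\pi-x]$ and growing as the inverse square root of the distance to the ends outside this interval. Then (A1) and (A2) hold, and $R\ge\sqrt3(1-2x/\pi)$.

Theorem 1 fixes the width of the window in which hysteresis is possible. About $M$ states are optimal at the price $\alpha_M=\pi^2/(12M^2)$. If $p_{\min}=0$ or (A2) holds, metastable encoders with at least $M$ states exist up to the price $(R^2+o(1))\alpha_M$, and $R^2\le3$. In the other direction there is no such limit, since any fixed fraction of the optimal number of states can be metastable.

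Consider now the shot-noise prior of Ref. [4],

$$
P_U(u)\propto|u|^{\mu-1/2}K_{\mu-1/2}(\sqrt{2\mu}\,|u|),\tag{4}
$$

where $2\mu$ is the mean number of kicks per relaxation time. One kick shifts $z$ by $\varepsilon=\lambda/\sqrt{2\mu}$ in absolute value, on average. Near an endpoint, at distance $\delta$,

$$
p\asymp\delta^{2/\varepsilon-1}\,[\ln(1/\delta)]^{\mu-1}.\tag{5}
$$

For $\mu>1/2$, Theorem 1 therefore gives $R=1$ when $\varepsilon<2$ and $R>1$ when $\varepsilon>2$. Below this threshold the surplus is too small to be visible in Eq. (2), but it can still diverge.

**Theorem 2.** *Fix $\kappa$ and $\lambda>0$, and let the prior be Gaussian or be given by (4) with $\mu\ge1$. As $\alpha\to0$, with $M=M_{\rm opt}$:*

| Input | Largest surplus $M_{\max}-M_{\rm opt}$ |
|---|---|
| shot noise, $\varepsilon>2$ | $(R-1+o(1))M$, with $R>1$ |
| shot noise, $1<\varepsilon<2$ | $\asymp M^{2-2/\varepsilon}(\ln M)^{\mu-1}$ |
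| shot noise, $\varepsilon<1$ | $O(1)$ |
| Gaussian | $O(\ln M)$ |

The thresholds at one and two $k_{\rm B}T$ per kick depend on neither the bias nor the kick rate. Superfluous states escape through the tails, and how easily they do so depends on how much probability the tails carry. For a very sharp switch the surplus becomes universal: for the prior (4) with any fixed $\kappa$ and $\mu>1/2$,

$$
\lim_{\lambda\to\infty}R=\frac{3\sqrt3}{\pi}\ln\Big(1+\frac2{\sqrt3}\Big)\approx1.27.\tag{6}
$$

A Gaussian input of the same variance has $R=1$ for every $\lambda$. It therefore misses a surplus of about 27% altogether.

In conclusion, at high rate and under (A1), a locally optimal encoder can overshoot the optimal number of states by at most a factor $\sqrt3$. For shot noise, the size of the overshoot passes through two sharp thresholds in the kick energy. The upper bounds apply to any adaptation rule that ends in a local minimum. The existence statements are static, and I do not claim that a particular rule reaches the extreme states. The Gaussian entry is only an upper bound. Theorem 2 omits the borderline values $\varepsilon=1,2$, and the unbounded priors with $\mu\le1/2$ are not covered.

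---

# Supplemental Material

The four sections below establish (i) the conditions obeyed by neighbouring bins, (ii) the equation of state, (iii) the existence of metastable encoders, and (iv) the surplus for shot noise and Gaussian noise.

Condition (A1) is assumed throughout. Write $y=\ln p$, $\delta(\theta)=\min(\theta,\pi-\theta)$ and

$$
\omega=\sqrt{w(1-w)}=\tfrac12\sin\theta=\frac{dw}{d\theta}=\frac{d\theta}{dz},\qquad g=p\,\omega .
$$

Bin $k$ is $[b_{k-1},b_k]$ in the coordinate $\theta$. It has width $\Delta_k=s_kh$, mass $P_k$ and centroid $c_k=\mathbb E[W|Z=k]$. With $d$ the binary Kullback–Leibler divergence and $D_k=\int_{\text{bin }k}d(w,c_k)\,p\,d\theta$,

$$
L=\sum_k(D_k-\alpha P_k\ln P_k).
$$

Define $f(s)=s^2/2-\ln s$ and $G(s)=3s^2/2-\ln s$. Implied constants may depend on the prior and on fixed parameters, but never on $\alpha$ or on the encoder.

## I. Proof of the local stability conditions

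Consider one threshold of a metastable encoder. Let the bins to its left and right have masses $P,P'$ and centroids $c,c'$, with logits $\ell,\ell'$. Up to a constant, $L=\sum_kP_k[H_2(c_k)-\alpha\ln P_k]$, where $H_2$ is the binary entropy. Differentiate once and twice with respect to $P$ at fixed $P+P'$, using $dw/dP=\omega/p$ and $d(Pc)/dP=w$. This gives

$$
d(w,c)-\alpha\ln P=d(w,c')-\alpha\ln P',\tag{S1}
$$

$$
\frac{\omega|\ell'-\ell|}{p}\ge\frac1P\Big[\alpha+\frac{(w-c)^2}{c(1-c)}\Big]+\frac1{P'}\Big[\alpha+\frac{(w-c')^2}{c'(1-c')}\Big].\tag{S2}
$$

Here $w,\omega,p$ are evaluated at the threshold. Equation (S1) is the usual assignment rule [2,5].

**Lemma 1.** *In a metastable encoder, $O(1+x/h)$ bins meet the set $\{\delta\le x\}$. In particular, $M=O(1+1/h)$.*

*Proof.* Take adjacent bins $[z_{j-1},z_j]$ and $[z_j,z_{j+1}]$ with $z_{j+1}\le0$, and put $t=\min(1,z_j-z_{j-1})$. By (A1), $P_j\lesssim t\,g(z_j)$.

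Moreover, $z_j-\ell_j\lesssim t$. This is obvious if $t<1$. If $t=1$, then (A1) places a fixed fraction of the bin's mass in $[z_j-1,z_j]$, so $c_j\gtrsim w(z_j)$.

Now (S2) gives $\alpha\lesssim\omega^2t\,(t+z_{j+1}-z_j)$. Since $\Delta_j\gtrsim\omega t$ and $\Delta_{j+1}\ge\omega(z_{j+1}-z_j)$, it follows that $\Delta_j+\Delta_{j+1}\gtrsim h$. The right half is treated in the same way. ∎

Along a sequence $\alpha\to0$, call points $b$ *flat with radius* $A\to\infty$ if $Ah/\delta(b)\to0$ and the oscillation of $y$ on $[b-Ah,b+Ah]$ tends to zero. Points in a compact subset of $(0,\pi)$ are flat with $A=h^{-1/2}$.

**Lemma 2.** *Let $b$ be flat thresholds of metastable encoders. Suppose one adjacent bin has bounded reduced width $s$, and the other has reduced width $s'$ and mass $P'\le e^Ahp(b)$. Then $s'-s\to0$ and $\liminf s\ge1/\sqrt3$.*

The mass condition is automatic on compact sets.

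*Proof.* Put $t=\omega|\ell'-z|/h$ and $N=P'/(hp(b))$. Flatness gives $P\sim shp(b)$, $d(w,c)=O(\alpha)$ and $\omega|\ell-z|=O(h)$. Hence (S2) implies

$$
1/s\lesssim1+t .
$$

The divergence $d(w,c')$ is the Bregman divergence of $\ln(1+e^z)$ between $\ell'$ and $z$. The second derivative of this function is $\omega^2$, whose logarithm is 1-Lipschitz in $z$. Therefore

$$
d(w,c')\gtrsim\omega^2\min(|\ell'-z|^2,|\ell'-z|)\gtrsim\alpha\,t\min(t,A).
$$

Inserting both bounds in (S1) gives

$$
t\min(t,A)\lesssim1+\ln(1+t)+(\ln N)_+ .\tag{S3}
$$

Since $\ln N\le A$, this forces $t=O(\sqrt A)$. By Markov's inequality, half the mass of the primed bin then lies within $3th$ of $b$. This is inside the flat region, so $N\le7t$. Using (S3) again shows that $t$ is bounded, and hence so are $N$, $s'$ and $1/s$. By (S2), $1/s'$ is bounded too.

Pass to a subsequence on which $s$ and $s'$ converge. In the flat region $p$ is asymptotically constant and $d$ is asymptotically half the squared Fisher distance. Conditions (S1) and (S2) become

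$$
G(s)=G(s'),\qquad 3ss'\ge1 .
$$

If $s\ne s'$, the first equation says that the logarithmic mean of $s^2$ and $s'^2$ equals $1/3$. Their geometric mean $ss'$ is strictly smaller, which contradicts the second condition. So $s=s'\ge1/\sqrt3$. ∎

The next lemma concerns a single bin $[b^-,b^+]$ of any encoder, with midpoint $\bar\theta$ and bounded reduced width $s$. Let $J=y(b^+)-y(b^-)$, let $\rho$ be the uniform distance between $y$ and its chord over the bin, and define

$$
v^\pm=d(w(b^\pm),c)/\alpha-\ln P+\ln\big(hp(b^\pm)\big).
$$

**Lemma 3.** *If $\eta\ge\Delta/\delta(\bar\theta)+|J|$, and $\eta$ and $\rho$ are small, then*

$$
v^\pm=G(s)\pm\tfrac12(1-s^2)J+O(\eta^2+\rho),\tag{S4}
$$

$$
v^+-v^-=(1-s^2)J+O(r),\tag{S5}
$$

$$
D-\alpha P\ln P=\alpha\int_{\rm bin}p\,[f(s)-\ln(hp)]\,d\theta+O\big(\alpha P(\eta^2+\rho)\big),\tag{S6}
$$

*with $r=\eta^2+\rho$. If $\Delta^jy^{(j)}=O(\eta^j)$ on the bin for $j=1,2,3$, one may take $r=\eta^3$.*

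*Proof.* Assume first the derivative bounds, which hold in particular for affine $y$. Taylor expansion locates the centroid at

$$
\theta(c)=\bar\theta+\Delta^2\Big[\frac{y'(\bar\theta)}{12}+\frac{\cot\bar\theta}{24}\Big]+O(\Delta\eta^3).
$$

With $x=\theta-\theta(c)$,

$$
d(w(\theta),c)=\frac{x^2}2+\frac{x^3}6\cot\theta(c)+a_4x^4+O(|x|^5/\delta^3),
$$

where $a_4=O(\delta^{-2})$ does not depend on $x$. At each end of the bin, the leading cotangent terms cancel. The quartic terms at the two ends differ by $O(\Delta^2\eta^3)$. Thus

$$
d(w(b^\pm),c)=\Delta^2\big[\tfrac18\mp\tfrac J{24}+O(\eta^2)\big],
$$

and the difference of the two values is $\Delta^2[-J/12+O(\eta^3)]$. Similarly,

$$
D=P\Delta^2\big[\tfrac1{24}+O(\eta^2)\big],\qquad \ln\frac P\Delta=\frac{y(b^+)+y(b^-)}2+O(\eta^2),
$$

and $P^{-1}\int_{\rm bin}p\ln(p\Delta/P)\,d\theta=O(\eta^2)$. Substituting $\Delta^2=12\alpha s^2$ proves the claims. For general $y$, replacing $y$ by its chord changes the density by a factor $1+O(\rho)$, which adds $O(\rho)$ to each normalised quantity above. ∎

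In a metastable encoder, (S1) says that $v^+$ of bin $k$ equals $v^-$ of bin $k+1$. Denote the common value by $v_k$.

## II. The equation of state in the large bin number limit

Take metastable encoders with $Mh/\pi\to m>0$. By Lemma 1, some fixed compact interval contains at least half of the bins. One of them has reduced width at most a constant $S_0$. Let $K\subset(0,\pi)$ be any larger compact interval.

First I show that all reduced widths in $K$ are bounded. Fix a large $S$, and walk away from this bin in either direction while staying in $K$ and while $s_k\le S$. By Lemma 2, the next bin always has $1/2\le s\le S+1$, so Lemma 3 applies to it.

Take $\eta_k=\Delta_k/\delta(\bar\theta_k)+|J_k|$. The errors satisfy $\sum_kr_k\to0$. Indeed, $\sum\eta_k^2\to0$ because $y$ is continuous and of bounded variation on $K$. Also, $\rho_k$ is at most the $L^1$ distance on bin $k$ between $y'$ and its average there. The sum of these distances tends to zero with the mesh, because $y'$ is locally integrable.

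Since $|1-s^2|\le G(s)$ and $G>1$, Eqs. (S4) and (S5) give

$$
|v_k-v_{k-1}|\le2\min(v_{k-1},v_k)|J_k|+O(r_k).
$$

By the discrete Gronwall inequality, $v_k$ is eventually bounded by a constant that depends on $S_0$ and on the variation of $y$ over $K$, but not on $S$. If $G(S)$ exceeds this constant by one, the walk never meets a bin with $s>S$. It therefore covers $K$.

By (S5), the interpolated sequences $v_k$ are asymptotically equicontinuous. Along a subsequence they converge locally uniformly to a function $v(\theta)$. By Lemma 2 and (S4), the widths converge to the solution $s(\theta)\ge1/\sqrt3$ of $G(s)=v$. Summing (S5) shows that $v$ is locally absolutely continuous, with

$$
v'=(1-s^2)y'.
$$

Let $\Phi(v)=s^3-s$ on this branch. Then $d\Phi/dv=(3s^2-1)/G'(s)=s$. So $\Phi$ is continuously differentiable, even at the endpoint $s=1/\sqrt3$, and

$$
\big(p\,\Phi(v)\big)'=p\,y'\,\big[(s^3-s)+s(1-s^2)\big]=0 .
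$$

This is Eq. (2). Since $s^3-s\ge-2/(3\sqrt3)$, the constant satisfies $\gamma\ge\gamma_*$.

Finally, $Mh=\sum_k\Delta_k/s_k$, and Lemma 1 controls the contribution of the ends. Hence $m=m(\gamma)$. This determines $\gamma$, so the whole sequence converges. Theorem 1(a) now follows from Lemma 1 and from $M_{\rm opt}\sim\pi/h$, which is proved next.

## III. Construction of metastable encoders

I minimise $F=L-\nu M$ over encoders in which every bin has mass at least $P_*$. The reward $\nu$ favours extra states, and the floor $P_*$ prevents them from collapsing. *A minimiser with no bin of mass exactly $P_*$ is metastable for $L$.* The task is therefore to show that the floor is not touched.

For $P_*>0$, a minimiser exists by compactness. For $P_*=0$ and $\nu\le0$, a minimiser among encoders with at most $n$ bins exists, since empty bins can be deleted. It is metastable, so Lemma 1 bounds its size independently of $n$. An unrestricted minimiser therefore exists as well.

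**Splitting.** Suppose a bin of a minimiser has mass $P\ge2P_*$ and interquartile range $Q$ in the coordinate $\theta$. Then

$$
PQ^2\lesssim\alpha P\ln2-\nu,\tag{S7}
$$

with an absolute implied constant.

To see this, split the bin at its median, and let $w_1\le w_2\le w_3$ be its quartiles in $w$. The new centroids obey $c_-\le(w_1+w_2)/2$ and $c_+\ge(w_2+w_3)/2$. Because $\omega^2$ is concave in $w$, either half of any $w$-interval carries a fixed fraction of its Fisher length. Hence $\theta(c_+)-\theta(c_-)\gtrsim Q$. The Bhattacharyya bound gives

$$
d(w,c)\ge-2\ln\cos\tfrac12\big(\theta(w)-\theta(c)\big)\ge\tfrac14\big(\theta(w)-\theta(c)\big)^2 .
$$

So the information gained is $\gtrsim PQ^2$, while the rest of $F$ rises by $\alpha P\ln2-\nu$. This proves (S7).

**The interior.** Fix $\gamma\ge0$ or $\gamma_*<\gamma<0$, and set $\nu=-\gamma\alpha h$. Take $P_*=0$ in the first case and $P_*=p_{\min}h/\sqrt3$ in the second.

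**Lemma 4.** *The reduced widths of these minimisers converge to $s_\gamma$ uniformly on compact sets.*

*Proof.* A bin that meets a fixed compact set has $P\gtrsim\Delta$ and $Q\gtrsim\Delta$. Indeed, either it lies in a slightly larger compact set, where $p\asymp1$, or its mass is bounded below, and then so is $Q$. By (S7), its reduced width is bounded above.

Consider bins approaching a point where the density equals $p$. Their reduced widths are at least $s_0-o(1)$. For $\gamma\ge0$, Lemma 2 gives this with $s_0=1/\sqrt3$. For $\gamma<0$, the floor gives it with $s_0=p_{\min}/(\sqrt3p)$.

The function

$$
\varphi(s)=f(s)+\frac{\gamma}{ps},\qquad s^2\varphi'(s)=s^3-s-\frac\gamma p,
$$

has a unique, nondegenerate minimum on $[s_0,\infty)$, located at $s_\gamma>1/\sqrt3$. For $\gamma<0$ this holds because $s-s^3$ is concave and $s_0-s_0^3\ge2s_0/3=|\gamma_*|/p>|\gamma|/p$.

Take a block of consecutive bins that starts with the given bin and has total width $Th$, with $T$ large but bounded. By (S6), its contribution to $F$ is

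$$
-\alpha\int_{\rm block}p\ln(hp)\,d\theta+\alpha hp\Big[\sum_ks_k\varphi(s_k)+o(1)\Big].
$$

Replace the block by equal bins of reduced width $s_\gamma+O(1/T)$. These respect the floor, so minimality gives

$$
\sum_ks_k[\varphi(s_k)-\varphi(s_\gamma)]\le O(1/T)+o(1).
$$

Every term is nonnegative in the limit. Letting $\alpha\to0$ and then $T\to\infty$ proves the claim. ∎

For $\gamma\ge0$ the minimisers are metastable, and Lemmas 1 and 4 give $Mh/\pi\to m(\gamma)$. The case $\gamma=0$ is $M_{\rm opt}\sim\pi/h$. For $\gamma<0$, Lemma 4 shows that the floor is not touched on any fixed compact set. It remains to examine the ends.

**The ends.** Suppose $\ln g$ is uniformly continuous. Then $p$ is comparable at points on the same side whose distances to the endpoint are comparable. Together with (A1), this shows that an interval $I$ has mass $P(I)\asymp|I|\,p(\text{midpoint of }I)$. So $p\,d\theta$ is a doubling measure. In particular, there is a $\beta$ such that nested intervals $I'\subset I$ satisfy

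$$
(|I'|/|I|)^{\beta}\lesssim P(I')/P(I)\lesssim(|I'|/|I|)^{1/\beta}.\tag{S8}
$$

**Lemma 5.** *Let $\ln g$ be uniformly continuous. Suppose that $0\le\nu\le\frac23\alpha P_*$, and that every interval of length $2h$ has mass at least $2P_*$. There are constants $S$ and $\xi>0$, depending only on $p$, such that for small $h$ every minimiser has the following properties.*

1. *All reduced widths are at most $S$.*
2. *If $P_*>0$, no bin of mass $P_*$ meets an interval of length $h$ and mass at least $P_*/\xi$.*

*Proof.* By (S8), $Q\gtrsim\Delta$ for every bin. So (S7) gives the first property.

Suppose a bin violates the second. Let it have width $sh$ and centroid $c$. Let its neighbour on the side of $\pi/2$ have width $s'h$, centroid $c'$ and mass $P'\ge P_*$. By (S8),

$$
s^\beta\lesssim\xi,\qquad P'/P_*\gtrsim s'^\beta/\xi .
$$

The $\chi^2$ bound on the divergence gives

$$
d(c,c')\le4\big(\theta(c')-\theta(c)\big)^2\qquad(c\le c'\le3/4),\tag{S9}
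$$

and there is a mirror image for the right end. Hence $d(c,c')\lesssim\alpha(s+s')^2$.

For small enough $\xi$, this is at most $\alpha\ln(1+P'/P_*)$. If $s'$ is below a small fixed constant, use $\ln(1+P'/P_*)\ge\ln2$. Otherwise, $P'/P_*$ is large while $s+s'\le2S$.

Now merge the two bins. Using $c'$ to represent both shows that $\sum_kD_k$ rises by at most $P_*d(c,c')$. Thus $F$ changes by at most

$$
P_*d(c,c')-\alpha P_*\ln\Big(1+\frac{P'}{P_*}\Big)-\alpha P'\ln\Big(1+\frac{P_*}{P'}\Big)+\nu\le-\alpha P_*\ln2+\nu<0,
$$

because $\ln2>2/3$. This contradicts minimality. ∎

Under (A2), the choice $\nu=|\gamma|\alpha h$ and $P_*=p_{\min}h/\sqrt3$ satisfies the hypotheses of Lemma 5 whenever $\gamma_*<\gamma<0$. Since $p\to\infty$, that lemma excludes bins of mass $P_*$ near the ends. Lemma 4 excludes them elsewhere. The minimiser is therefore metastable, with $Mh/\pi\to m(\gamma)$. Letting $\gamma\downarrow\gamma_*$ completes the proof of Theorem 1.

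## IV. Derivation of the surplus under shot noise and Gaussian noise

The Gaussian prior satisfies (A1). The prior (4) with $\mu>1/2$ satisfies (A1), and its $\ln g$ is uniformly continuous. This follows from $(x^nK_n)'=-x^nK_{n-1}$ and the standard Bessel asymptotics, which give $g(z)\asymp|z|^{\mu-1}e^{-|z|/\varepsilon}$ for large $|z|$. Since $p=2g\cosh(z/2)$, Eq. (5) follows. For $\varepsilon>2$, (A2) holds and $p_{\min}>0$. Theorem 1 then gives the first row of Theorem 2.

To obtain Eq. (6), write $\lambda p=2P_U\big((z-\kappa)/\lambda\big)\cosh(z/2)$ and note that $\cosh(z/2)=1/\sin\theta$. Because $P_U(u)\gtrsim e^{-C|u|}$, the minimum is attained at bounded $z$ as $\lambda\to\infty$. Hence $p_{\min}/p\to\sin\theta$, and Eq. (3) tends to $(\sqrt3/\pi)\int_0^{\pi/2}\sec(\pi/6+\theta/3)\,d\theta$. This equals the value in Eq. (6).

From now on the prior is Gaussian, or it is shot noise with $\mu\ge1$, $\varepsilon<2$ and $\varepsilon\ne1$. In these cases $y'$ has locally bounded variation. I treat the left half of $(0,\pi)$, as the right half is handled in the same way. Define a length scale $\Lambda$ and a target size $B$ as follows.

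| Input | $\Lambda(\theta)$ | $\lim_{\theta\to0}\Lambda y'$ | $B$ |
|---|---|---|---|
| $1<\varepsilon<2$ | $\theta$ | $2/\varepsilon-1$ | $p(h)/h$ |
| $\varepsilon<1$ | $\theta$ | $2/\varepsilon-1$ | $1$ |
| Gaussian | $\theta/\ln(1/\theta)$ | $4/\lambda^2$ | $\ln(1/h)$ |

Fix $\theta_1$ so small that on $(0,2\theta_1]$ one has $y'\asymp1/\Lambda$ and $y^{(j)}=O(\Lambda^{-j})$ for $j\le3$. In the last two rows, $\theta_1$ and a constant $\xi_1>0$ can be chosen so that also

$$
(1-\xi_1)\Lambda y'-\Lambda'\gtrsim1 .\tag{S10}
$$

Fix a large $S\ge2$ and then a small $\eta_0$, and define $\theta_0$ by $h/\Lambda(\theta_0)=\eta_0$. Then $\theta_0/h=O(B)$.

Call a bin an *edge bin* if its left end is below $\theta_0$. Call it *regular* if it lies in $[\theta_0,\pi/2]$ and has $s_k\le S$. A regular bin is in the *tail* if $b_{k-1}<\theta_1$, and in the *bulk* otherwise. Put $\eta_k=h/\Lambda(b_{k-1})$ in the tail and $\eta_k=h$ in the bulk. Lemma 3 applies with $\eta\asymp\eta_k$. In the tail, $\rho_k=O(\eta_k^2)$ and $r_k=O(\eta_k^3)$. In the bulk, $\rho_k\le\Delta_k\operatorname{osc}_{\text{bin }k}y'$, so $\sum\rho_k=O(h)$.

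**Upper bound for all metastable encoders.** I show that $M\le\pi/h+O(B)$. The starting point is the identity

$$
M-\pi/h=\sum_k(1-s_k).\tag{S11}
$$

There are $O(B)$ edge bins by Lemma 1, at most one bin straddles $\pi/2$, and bins with $s_k>S$ contribute negatively. Only the regular bins remain.

Apply Lemma 2 at the left end $b$ of a regular bin. In the tail, take $A=\eta_k^{-1/2}$. The mass condition holds because the total mass to the left of $b$ is $O(\Lambda(b)p(b))$. For small $\eta_0$ and $h$, every regular bin therefore satisfies

$$
s_k\ge1/2,\qquad|s_k-s_{k-1}|\le1/10 .
$$

It follows that $\sum r_k=O(h)$ in the bulk, and that $\sum(\eta_k^2+\rho_k)=O(B)$ over all regular bins.

Put $q_k=v_k-G(1)$ and $\chi(s)=(s^2-1)/(G(s)-G(1))$. The function $\chi$ is continuous and positive on $[1/2,S]$, with $\chi(1)=1$. On $[1/2,1]$ it satisfies $\chi\ge1$, because $\ln s\le(s^2-1)/2$. Equations (S4) and (S5) give

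$$
q_k-q_{k-1}=-\tfrac12\chi(s_k)J_k(q_{k-1}+q_k)+O(r_k).
$$

Consequently,

$$
q_k=q_{k-1}e^{-\chi(s_k)J_k}+O(r_k),\qquad s_k-1=a_kq_{k-1}+O(\eta_k^2+\rho_k),\tag{S12}
$$

with positive coefficients $a_k\asymp1$. It thus suffices to show that the compressions $x_k=(-q_k)_+$ satisfy $\sum x_{k-1}=O(B)$.

Suppose $q_{k-1}<0$ in the tail. Then either $s_k\le1$, so that $\chi(s_k)\ge1$, or $q_{k-1}=O(\eta_k^2)$. In both cases (S12) yields the first of the inequalities

$$
x_k\le x_{k-1}e^{-J_k}+C\eta_k^3\quad(\text{tail}),\qquad x_k\le x_{k-1}e^{C|J_k|}+Cr_k\quad(\text{bulk}).\tag{S13}
$$

The second is immediate from (S12).

Divide the regular bins into maximal runs of consecutive bins. A run that follows a bin with $s>S$ starts with $x=0$, because its first bin has $s\ge S-1/10$. The only other possible run starts within $O(h)$ of $\theta_0$, with $x=O(1)$.

For $1<\varepsilon<2$, multiply the tail inequality by $p(b_k)$ and sum:

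$$
p(b_k)x_k\lesssim p(\theta_0)+h^2\int_{\theta_0}^{2\theta_1}\frac{p}{\theta^3}\,d\theta\lesssim p(h).
$$

Since $h=o(p(h))$, the bulk inequality extends this bound up to $\pi/2$. Therefore $\sum x_{k-1}\lesssim h^{-1}p(h)\int d\theta/p=O(B)$. The integral is finite because $\varepsilon>1$.

In the other two cases, set $t_k=x_k\Lambda(b_k)/h$. In the tail, (S10) and (S13) give

$$
t_k\le t_{k-1}(1-\eta_k/C)+C\eta_k^2=t_{k-1}-x_{k-1}/C+C\eta_k^2 .\tag{S14}
$$

Summing over the runs shows that $\sum x_{k-1}=O(B)$ in the tail, and that $x=O(hB)$ on entering the bulk. By (S13), $x$ remains $O(hB)$ on the $O(1/h)$ bulk bins. The upper bound is proved in all three cases.

**The global optimum for $\varepsilon<1$ and for Gaussian input.** I show that $M_{\rm opt}\ge\pi/h-O(B)$.

First, every bin of the optimum that meets $[\theta_0,\pi-\theta_0]$ has $s\le S$. Since $p$ is monotone near each end, its maximum over such a bin is attained in $[\theta_0,\pi-\theta_0]$. Suppose $s>S$. For small $\eta_0$, the bin then contains an interval of length $Sh/2$ on which $p$ is at least half this maximum. Hence $Q\ge P/(2\max p)\ge Sh/8$, which contradicts (S7) for large $S$.

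The regular bins therefore form a single run, and the edge bins have total reduced width $O(B)$. For $\gamma=0$, the block comparison in Lemma 4 uses only flatness and the bounds $1/2\le s_k\le S$. Applied to blocks extending towards $\pi/2$, it shows that all regular widths are as close to 1 as desired once $\eta_0$ and $h$ are small. In particular, $\chi(s_k)\ge1-\xi_1$.

By (S12), the quantity $x_k=|q_k|$ now obeys (S13) with $(1-\xi_1)J_k$ in place of $J_k$ in the tail. Condition (S10) allows for this factor, so (S14) still holds. Thus $\sum|s_k-1|=O(B)$ over the regular bins, and (S11) gives the claim. Together with the upper bound, this proves the last two rows of Theorem 2.

**The matching lower bound for $1<\varepsilon<2$.** Every encoder with bounded reduced widths satisfies

$$
L=L_0+\alpha\sum_kP_k\big[f(s_k)-\tfrac12\big]+O\big(\alpha hp(h)\big),\tag{S15}
$$

where $L_0=\alpha/2-\alpha\int p\ln(hp)\,d\theta$.

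Indeed, away from the edges, (S6) gives a total error of order

$$
\alpha h^2\Big(1+\int_{\theta_0}^{2\theta_1}\frac p{\theta^2}\,d\theta\Big)=O\big(\alpha hp(h)\big).
$$

The edge bins have total mass $O(hp(h))$, and each contributes an error $O(\alpha P_k)$. For the latter bound, (S9) gives $D_k\lesssim\alpha P_k$. Monotonicity of $p$ and (S8) give $0\le\int_{\rm bin}p\ln(p\Delta_k/P_k)\,d\theta\lesssim P_k$.

Let $Z_n$ be the encoder with $\lceil\pi/h\rceil+n$ bins of equal Fisher length, where $0\le n\le B$. By (S15),

$$
L(Z_n)\le L_0+C\alpha\big[h^2(n+1)^2+hp(h)\big].\tag{S16}
$$

The global optimum has bounded widths, by Lemma 5 with $\nu=P_*=0$. Compare it with $Z_0$, and use $f(s)-\frac12\ge\frac12(s-1)^2$. This gives $\sum P_k(s_k-1)^2\lesssim hp(h)$. Its regular bins satisfy $\sum1/P_k\lesssim h^{-2}\int d\theta/p$, and it has $O(1)$ other bins. The Cauchy–Schwarz inequality and (S11) now give

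$$
M_{\rm opt}=\pi/h+O(\sqrt B).\tag{S17}
$$

Finally, take $P_*=\xi_2hp(h)$ and $\nu=\alpha P_*/2$. Every interval of length at least $h/2$ has mass $\gtrsim hp(h)$. So for a small fixed $\xi_2$, the encoders $Z_n$ respect the floor, and Lemma 5 applies everywhere. The minimiser of $F$ therefore has bounded widths and is metastable.

By (S15), its cost is at least $L_0-O(\alpha hp(h))$. Comparing its value of $F$ with that of $Z_n$, using (S16), gives

$$
M\ge\frac\pi h+n-C\,\frac{(n+1)^2}{B}-C .
$$

Choosing $n$ to be a small fixed fraction of $B$ yields $M-\pi/h\gtrsim B$. With (S17) and the upper bound, this gives $M_{\max}-M_{\rm opt}\asymp B$. By Eq. (5), $B\asymp M^{2-2/\varepsilon}(\ln M)^{\mu-1}$, which completes the proof of Theorem 2. ∎

---

**References**

[1] N. Tishby, F. C. Pereira and W. Bialek, The information bottleneck method, arXiv:physics/0004057.

[2] D. J. Strouse and D. J. Schwab, The deterministic information bottleneck, Neural Comput. **29**, 1611 (2017).

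[3] M. Tegmark and T. Wu, Pareto-optimal data compression for binary classification tasks, Entropy **22**, 7 (2020).

[4] J. Berx, Geometry and universal scaling of Pareto-optimal signal compression, arXiv:2511.04329.

[5] P. A. Chou, T. Lookabaugh and R. M. Gray, Entropy-constrained vector quantization, IEEE Trans. Acoust. Speech Signal Process. **37**, 31 (1989).

[6] P. F. Panter and W. Dite, Quantization distortion in pulse-count modulation with nonuniform spacing of levels, Proc. IRE **39**, 44 (1951).

[7] G. Boutoille and G. Pagès, Zador theorem for optimal quantization with respect to Bregman divergences, arXiv:2604.02354.

[8] H. Gish and J. N. Pierce, Asymptotically efficient quantizing, IEEE Trans. Inf. Theory **14**, 676 (1968).

[9] R. M. Gray, T. Linder and J. Li, A Lagrangian formulation of Zador's entropy-constrained quantization theorem, IEEE Trans. Inf. Theory **48**, 695 (2002).

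[10] R. M. Gray, T. Linder and J. T. Gill, Lagrangian vector quantization with combined entropy and codebook size constraints, IEEE Trans. Inf. Theory **54**, 2220 (2008).

[11] A. György and T. Linder, Optimal entropy-constrained scalar quantization of a uniform source, IEEE Trans. Inf. Theory **46**, 2704 (2000).

[12] A. György, T. Linder, P. A. Chou and B. J. Betts, Do optimal entropy-constrained quantizers have a finite or infinite number of codewords?, IEEE Trans. Inf. Theory **49**, 3031 (2003).

[13] J. C. Kieffer, Uniqueness of locally optimal quantizer for log-concave density and convex error weighting function, IEEE Trans. Inf. Theory **29**, 42 (1983).

[14] G. Puglisi and L. Truskinovsky, Mechanics of a discrete chain with bi-stable elements, J. Mech. Phys. Solids **48**, 1 (2000).
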